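# Tangent hyperplanes of lower-$C^{1,\alpha}$ functions and the Morse–Sard theorem for almost every map

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $M$ be a compact $n$-dimensional manifold without boundary, $1\le m<n$ and $0<\alpha<1$. It is shown that the critical values of almost every $C^{1,\alpha}$ map $M\to\mathbb R^m$, in the sense of prevalence, form a null set if $\alpha\ge\frac{n-m}{n-m+2}$ and a set of positive measure otherwise. This is derived from a trichotomy for the tangent hyperplanes of a lower-$C^{1,\alpha}$ function of $n\ge2$ variables. For $\alpha>\frac{n-1}{n+1}$ they always form a null set. After a small random $C^{1,\alpha}$ perturbation of the function, they almost surely form a null set for $\alpha=\frac{n-1}{n+1}$, and a set with interior points for smaller $\alpha$. Whether the perturbation is needed at the critical exponent is left open.

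**Key words** Lower-$C^{1,\alpha}$ function, $\alpha$-hypomonotone operator, Morse–Sard theorem, tangent hyperplane, prevalence.

**AMS Subject Classification** *Primary* 58K05; *Secondary* 26B25, 49J52, 28C20, 60G60.

## 1 Introduction

Fix $n\ge2$, $0<\alpha<1$ and an open set $U\subset\mathbb R^n$. The lower-$C^{1,\alpha}$ functions on $U$ (for short, $LC^{1,\alpha}$) were introduced by Daniilidis and Malick as a scale of classes joining the lower-$C^1$ to the lower-$C^2$ functions. By [6, Theorems 7 and 8], a locally Lipschitz function $f$ is $LC^{1,\alpha}$ exactly when each point lies in an open ball on which, for some $\sigma>0$,
$$f(y)\ge f(x)+\langle v,y-x\rangle-\sigma|y-x|^{1+\alpha}\quad\text{for all }x,y\text{ and all }v\in\partial f(x).\tag{1}$$
Here $\partial f$ is the Clarke subdifferential. For $E\subset U$, consider the set of tangent affine functions
$$T(f,E)=\{f(x)+\langle v,\cdot-x\rangle:\ x\in E,\ v\in\partial f(x)\}.$$
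An affine function $\ell$ belongs to $T(f,U)$ if and only if $0$ is a critical value of $f-\ell$. Thus $T(f,U)$ is null precisely when almost every tilted function $f-\langle p,\cdot\rangle$ has a null set of critical values. Equivalently, the constraint $f\le\ell$ is qualified for almost every $\ell$. Generic optimality conditions rest on statements of this kind [20].

The two ends of the scale behave in opposite ways. For lower-$C^2$ functions, and even for differences of convex functions, $T(f,U)$ has dimension at most $n$ (see [8] and the references given there). On the other hand, Buczolich [3] constructed a $C^1$ function of two variables and a null set $E$ for which $T(f,E)$ has interior points.

When no perturbation is allowed, the situation for maps $\mathbb R^n\to\mathbb R^m$, $m<n$, is classical:

- the critical values are null for maps of class $C^{n-m+1}$ (Morse [15], Sard [18]), and even $C^{n-m,1}$ (Bates [2]);
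- this fails in $C^{n-m,\alpha}$ for every $\alpha<1$ (Whitney [22], Norton [16]).

In particular, the Morse–Sard theorem is false in every class $C^{1,\alpha}$ with $\alpha<1$. One may ask whether the counterexamples are exceptional or typical.

**Remark 1 (terminology)** In a function space, "almost every" refers to prevalence [4], [10] (Definition 2), not to Baire category. In a finite-dimensional space, "null" refers to Lebesgue measure, and dimension means Hausdorff dimension.

We answer this question for all $n>m$ and $0<\alpha<1$. On a compact manifold without boundary, almost every $C^{1,\alpha}$ map satisfies the conclusion of the Morse–Sard theorem if
$$1+\alpha\ \ge\ 2-\frac{2}{n-m+2},$$
and almost every $C^{1,\alpha}$ map violates it otherwise (Theorem 11). For example, almost every $C^{1,\alpha}$ function on a closed surface has an interval of critical values when $\alpha<1/3$, and a null set of critical values when $\alpha\ge1/3$. The proof determines the size of $T(f+W,U)$ for an arbitrary $LC^{1,\alpha}$ function $f$ and an explicit random series $W$ (Theorems 7, 8 and 9). It also shows that examples like that of Buczolich exist exactly for $\alpha<\frac{n-1}{n+1}$ (Corollary 12).

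Above the threshold the argument is a first moment count in the spirit of Bulinskaya's lemma (see [1]), combined with Minty's parametrization [14]. We claim no priority for this count in the differentiable case. As far as we recall, the exponent $1/3$ also occurs as a sufficient condition for planar random stream functions in recent work of Boutros, De Lellis and Mayboroda. Below the threshold we use occupation densities [9] and the martingale method of Shmerkin and Suomala [19]. The use of random series to prove prevalence follows [7].

The main difficulty is the critical exponent. For Gaussian fields, critical cases are treated by finding scales at which the field is unusually flat [21], [5]. Such scales need not exist here, because $f$ is arbitrary and may be much rougher than $W$. We show instead that a typical tangent hyperplane is correlated with the random coefficients near its contact point, in a way that a typical hyperplane is not. This is related to Kakutani's singularity criterion [11] and to the size-biasing method for critical branching processes [12]; compare also the random Cantor sets of [17].

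## 2 Prerequisites and definitions

We set
$$\alpha_n=\frac{n-1}{n+1},\qquad \kappa=1+(n+1)\alpha,\qquad \varepsilon_k=2^{-k},\qquad \eta_k=\frac1{\log(k+2)}\quad(k\ge1).$$
Note that $\kappa-n$ has the sign of $\alpha-\alpha_n$. The Lebesgue (outer) measure of a set $E$ is written $|E|$. The letters $c,C$ denote positive constants which may depend on the fixed data, but not on the scale or on the random coefficients.

The space $\mathrm{Aff}$ of affine functions on $\mathbb R^n$ is identified with $\mathbb R^{n+1}$ through $\ell\mapsto(\ell(0),\nabla\ell)$. For $x\in\mathbb R^n$ and $\varepsilon>0$ put
$$J_{x,\varepsilon}\ell=\big(\varepsilon^{-1-\alpha}\ell(x),\ \varepsilon^{-\alpha}\nabla\ell\big),\qquad \|\ell\|_{x,\varepsilon}=|J_{x,\varepsilon}\ell|.$$
The linear map $J_{x,\varepsilon}$ has determinant $\varepsilon^{-\kappa}$, and
$$\|\ell\|_{y,\varepsilon}\le\Big(1+\frac{|x-y|}{\varepsilon}\Big)\|\ell\|_{x,\varepsilon},\qquad \|\ell\|_{x,\varepsilon}\le\Big(\frac\delta\varepsilon\Big)^{\alpha}\|\ell\|_{x,\delta}\quad(\delta\le\varepsilon).\tag{2}$$
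For a $C^1$ function $w$, we write $\tau_xw\in\mathrm{Aff}$ for its first order Taylor polynomial at $x$.

**Definition 2 (prevalence)** A Borel subset $S$ of a Banach space $X$ is *prevalent* if there is a compactly supported Borel probability measure $\mu$ on $X$ such that $\mu(S-f)=1$ for every $f\in X$. We then say that almost every element of $X$ belongs to $S$.

Prevalent sets are dense, and countable intersections of prevalent sets are prevalent [10]. Our measures will be the laws of random series of the following type.

**Definition 3 (admissible series)** Let $U\subset\mathbb R^n$ be an open ball and let $I$ be a disjoint union of finite sets $I_k$, $k\ge1$. Let $(\xi_i)_{i\in I}$ be independent random variables with density $(1-|t|)_+$, realized as the coordinates of $\Omega=[-1,1]^I$. Given nonnegative $C^1$ functions $w_i$ on $U$, the series
$$W=\sum_{k\ge1}W_k,\qquad W_k=\sum_{i\in I_k}\xi_iw_i,$$
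is *admissible* if there are points $x_i\in U$ and a constant $A\ge1$ with the following properties.

- **(A1)** For $i\in I_k$, the function $w_i$ vanishes outside the closed ball $B_i$ of center $x_i$ and radius $A\varepsilon_k$. Any ball of radius $\varepsilon_k$ contains $x_i$ for at most $A$ indices $i\in I_k$.
- **(A2)** For $x\in U$, the vectors $e_i(x)=\eta_k^{-1}J_{x,\varepsilon_k}\tau_xw_i$, $i\in I_k$, satisfy $|e_i(x)|\le A$ and $\sum_{i\in I_k}\langle e_i(x),u\rangle^2\ge|u|^2/A$ for all $u\in\mathbb R^{n+1}$.
- **(A3)** For all values of the coefficients in $[-1,1]$, the gradient $\nabla W$ is $\alpha$-Hölder with constant $A$.

We call $k$ the *level* of an index $i\in I_k$. We denote by $W_{<k}$ and $W_{\ge k}$ the corresponding parts of the series, and by $\mathcal F_k$ the $\sigma$-field generated by the coefficients of level less than $k$. If $W$ is admissible, so is $tW$ for every $t>0$. Hence our perturbations can be taken arbitrarily small.

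To obtain an example, fix a nonnegative $\psi\in C_c^\infty(\mathbb R^d)$ equal to $e^{-|y|^2}$ on $[-2,2]^d$. The *standard series* on $\mathbb R^d$ is
$$W(y)=\sum_{k\ge1}\ \sum_{z\in\mathbb Z^d}\xi_{k,z}\,\eta_k\varepsilon_k^{1+\alpha}\,\psi(y/\varepsilon_k-z).\tag{3}$$

**Lemma 4 (the standard series)** *The series (3) converges in $C^{1,\alpha}(\mathbb R^d)$, uniformly with respect to the coefficients. If $U\subset\mathbb R^n$ is an open ball and $\Phi:U\to\mathbb R^d$ is a bi-Lipschitz map with $\alpha$-Hölder derivative, then $W\circ\Phi$ is admissible.*

**Proof.** We have $\|D^jW_k\|_\infty\le C\eta_k\varepsilon_k^{1+\alpha-j}$ for $j=0,1,2$. Since $\sum_k\min\{\varepsilon_k^\alpha,\varepsilon_k^{\alpha-1}r\}\le Cr^\alpha$, it follows that $\|W_{\ge k}\|_{C^{1,\alpha}}\le C\eta_k$. This proves the first assertion and (A3).

Discard the terms which vanish identically on $\Phi(U)$. For each remaining term, let $x_i$ be a point where $w_i$ is positive. Then (A1) holds because $\Phi$ is bi-Lipschitz.

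For $i=(k,z)$, $y=\Phi(x)/\varepsilon_k$ and $u=(u_0,u')$ we have
$$\langle e_i(x),u\rangle=\big\langle(\psi,\nabla\psi)(y-z),\ (u_0,D\Phi(x)u')\big\rangle.$$
Let $z$ run over the integer part of $y$ and its translates by the $d$ basis vectors. The corresponding $d+1$ vectors $(\psi,\nabla\psi)(y-z)=e^{-|y-z|^2}(1,2(z-y))$ are bounded, and their determinant is bounded away from zero. As $c|u'|\le|D\Phi(x)u'|\le C|u'|$, we obtain (A2). $\square$

**Lemma 5 (densities)** *Let $W$ be admissible, $x\in U$ and $k\ge1$. The random vectors $\eta_k^{-1}J_{x,\varepsilon_k}\tau_xW_k$ and $\eta_k^{-1}J_{x,\varepsilon_k}\tau_xW_{\ge k}$ are bounded by $C$. They have densities which are bounded by $C$, are $C$-Lipschitz, and are at least $c$ on the ball $B(0,c)$.*

**Proof.** At each level $l\ge k$, at most $C$ indices contribute. By (2) and (A2), each contribution has norm at most $A2^{-\alpha(l-k)}|\xi_i|$. This gives the first bound.

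By (A2) and the Cauchy–Binet formula, some $n+1$ of the vectors $e_i(x)$, $i\in I_k$, have a determinant of modulus at least $c$. The sum of the corresponding terms has a bounded Lipschitz density, which is bounded below on a ball $B(0,2c)$. Adding the independent sum of the other terms preserves the upper bound and the Lipschitz constant. That sum has norm less than $c$ as soon as a bounded number of coefficients are small enough. This event has probability bounded below, which gives the lower bound. $\square$

Let $\pi_{k,x}$ be the continuous density of $\tau_xW_{\ge k}$ on $\mathrm{Aff}$. By Lemma 5 it is $C2^{Ck}$-Lipschitz, and
$$\pi_{k,x}\le C\eta_k^{-n-1}\varepsilon_k^{-\kappa},\qquad \pi_{k,x}(\ell)\ge c\,\eta_k^{-n-1}\varepsilon_k^{-\kappa}\ \text{ if }\|\ell\|_{x,\varepsilon_k}\le c\eta_k.\tag{4}$$
It is jointly continuous in $(x,\ell)$, since it is uniformly Lipschitz in $\ell$ and the law of $\tau_xW_{\ge k}$ depends continuously on $x$.

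## 3 Main results

Subsections 3.1, 3.2 and 3.3 deal with tangent hyperplanes above, at and below the exponent $\alpha_n$. Subsection 3.4 passes to maps on manifolds, and Subsection 3.5 collects the resulting classification.

The questions on tangent hyperplanes are local. In Subsections 3.1–3.3 we therefore assume that *$U$ is an open ball, $f$ is Lipschitz and satisfies (1) on $U$, and $W$ is admissible.* We put
$$g=f+W,\qquad g_k=f+W_{<k}.$$
Since $\partial g=\partial f+\nabla W$, these functions satisfy the same assumptions as $f$, with uniform constants. We fix a Borel selection $v(x)\in\partial f(x)$ and write $\tau_xf=f(x)+\langle v(x),\cdot-x\rangle$ and $\tau_x(f+w)=\tau_xf+\tau_xw$. By (1), $\partial f(x)$ is a singleton wherever $f$ is differentiable, hence almost everywhere.

### 3.1 Covering the tangent hyperplanes

Let $\ell,\ell'$ be tangent to $f$ at $x,x'$. By (1), $(\ell-\ell')(x')\le\sigma|x-x'|^{1+\alpha}$ and $(\ell-\ell')(x)\ge-\sigma|x-x'|^{1+\alpha}$. Consequently
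$$|(\ell-\ell')(x')|\le\sigma|x-x'|^{1+\alpha}+|x-x'|\,|\nabla\ell-\nabla\ell'|.\tag{5}$$

**Lemma 6 (covering)** *There is a constant $C$ with the following property. For every compact $E\subset U$ and $0<\varepsilon\le1$ there are at most*
$$C\varepsilon^{-n}\,\big|E+B(0,C\varepsilon^{1-\alpha})\big|$$
*pairs $(y_j,\ell_j)\in E\times\mathrm{Aff}$ such that, whenever $\ell$ is tangent to $f$ at $x\in E$, some $j$ satisfies $|x-y_j|\le C\varepsilon$ and $\|\ell-\ell_j\|_{y_j,\varepsilon}\le C$.*

**Proof.** Consider the points $x+\varepsilon^{1-\alpha}v$ with $x\in E$ and $v\in\partial f(x)$. In each cube of the grid $\varepsilon\mathbb Z^n$ which contains such a point, choose one, say $y_j+\varepsilon^{1-\alpha}v_j$, and let $\ell_j$ be the corresponding tangent function. Since $\partial f$ is bounded, the number of these cubes is as stated.

Suppose that $x+\varepsilon^{1-\alpha}v$ lies in the $j$-th cube, and put $t=|x-y_j|/\varepsilon$. Inequality (1) gives the $\alpha$-hypomonotonicity estimate $\langle v-v_j,x-y_j\rangle\ge-2\sigma|x-y_j|^{1+\alpha}$. Expanding the squared distance between the two points of the cube, we find
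$$t^2+\varepsilon^{-2\alpha}|v-v_j|^2\le n+4\sigma t^{1+\alpha}.$$
Hence $t\le C$ and $|v-v_j|\le C\varepsilon^\alpha$. We conclude by (5). $\square$

**Theorem 7 (size of the tangent set)**

(i) *The set $T(f,U)$ has dimension at most $2n/(1+\alpha)$. In particular, it is null if $\alpha>\alpha_n$.*

(ii) *If $\alpha=\alpha_n$, then $|T(f,E)|\le C|E|$ for all $E\subset U$.*

(iii) *If $\alpha\ge\alpha_n$, then almost surely $T(g,U)$ has dimension exactly $2n/(1+\alpha)$.*

**Proof.** (i) Let $E$ be compact. By Lemma 6, $T(f,E)$ is covered by $C\varepsilon^{-n}$ sets $\{\|\ell-\ell_j\|_{y_j,\varepsilon}\le C\}$. Each is covered by $C\varepsilon^{-n}$ Euclidean balls of radius $\varepsilon^{1+\alpha}$. This gives the bound for $T(f,E)$, and so for $T(f,U)$. Finally, $2n/(1+\alpha)<n+1$ if and only if $\alpha>\alpha_n$.

(ii) Each of the covering sets has measure $C\varepsilon^\kappa=C\varepsilon^n$. Letting $\varepsilon\to0$ in Lemma 6 proves the inequality for compact sets. It extends to open sets by exhaustion, and then to all sets by outer regularity.

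(iii) Let $\mu$ be the image of Lebesgue measure on $U$ under $x\mapsto\tau_xg$. Given distinct $x,y\in U$, put $r=|x-y|$ and let $k$ be the first level with $2A\varepsilon_k<r$. No ball $B_i$ of level $k$ contains both points. Condition on all coefficients except those of level $k$ with $x\in B_i$. Then $\tau_xg-\tau_yg$ is a translate of $\tau_xW_k$. Applying Lemma 5 to this vector and to its gradient part, we get for $0\le\theta\le1$
$$\mathbb P(|\tau_xg-\tau_yg|\le t)\le C\eta_k^{-n-1}\min\{t^{n+1}r^{-\kappa},\,t^nr^{-n\alpha}\}\le C\eta_k^{-n-1}\,t^{n+\theta}\,r^{-n\alpha-\theta(1+\alpha)}.$$
Take $\theta<n(1-\alpha)/(1+\alpha)$; this bound is at most $1$ because $\alpha\ge\alpha_n$. The right-hand side is then integrable in $(x,y)$, so
$$\mathbb E\,(\mu\otimes\mu)\{|\ell-\ell'|\le t\}\le Ct^{n+\theta}.$$
Thus the energies of $\mu$ of order less than $n+\theta$ are almost surely finite, and $T(g,U)$ has dimension at least $n+\theta$ (see [13, Chapter 8]). It remains to let $n+\theta$ increase to $2n/(1+\alpha)$. $\square$

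### 3.2 The critical exponent

For $\alpha=\alpha_n$, Theorem 7 shows that $T(g,U)$ has full dimension almost surely, and it does not decide whether this set is null.

**Theorem 8 (critical case)** *If $\alpha=\alpha_n$, then almost surely $|T(g,U)|=0$.*

**Proof.** It suffices to treat $T(g,K)$ for a closed ball $K\subset U$. Equip $K\times\Omega$ with the measure $\mathbf m=dx\otimes\mathbb P$, and define
$$\Theta:K\times\Omega\to\mathrm{Aff}\times\Omega,\qquad \Theta(x,\omega)=(\tau_xg,\omega).$$

*Step 1. Reduction to singularity.* Suppose that $\Theta_*\mathbf m$ is carried by a Borel set $S$ which is null for $d\ell\otimes\mathbb P$. For almost every $\omega$, the section $S_\omega$ is null, and so is the set $E_\omega$ of points $x\in K$ where $f$ is not differentiable or $\tau_xg\notin S_\omega$. Since
$$T(g,K)\subset S_\omega\cup T(g,E_\omega),$$
the result then follows from Theorem 7(ii), applied to $g$.

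We therefore assume that $\Theta_*\mathbf m$ has a nonzero absolutely continuous part, and seek a contradiction. Restrict this part to a set where its density is bounded and which does not charge the singular part. Taking the preimage, we obtain a Borel set $G\subset K\times\Omega$ with $\mathbf m(G)>0$ such that
$$\int_Gu\circ\Theta\,d\mathbf m\le C\,\mathbb E\int_{\mathrm{Aff}}u(\ell,\omega)\,d\ell\quad\text{for all Borel }u\ge0.\tag{6}$$

*Step 2. Test functions.* Let $I_k'$ be the set of $i\in I_k$ for which $B_i$ meets $K$. It has at most $C\varepsilon_k^{-n}$ elements. Fix $k_0$ such that, for $k\ge k_0$, all these balls lie in one compact subset of $U$. For $i\in I_k'$ put $d_i=\varepsilon_k^{-\alpha}\operatorname{diam}\partial f(B_i)$. We claim that
$$\sum_{i\in I_k'}d_i\le C\varepsilon_k^{-n}.\tag{7}$$
Apply Lemma 6 to that compact set with $\varepsilon=\varepsilon_k$. Then $\partial f(B_i)$ is covered by $N_i$ balls of radius $C\varepsilon_k^\alpha$, where $N_i$ is the number of $j$ with $|y_j-x_i|\le(A+C)\varepsilon_k$. The set $\partial f(B_i)$ is connected, because $\partial f$ is upper semicontinuous with nonempty convex values. Hence $d_i\le CN_i$. By (A1), each $j$ is counted for boundedly many $i$, and (7) follows.

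Put $\lambda_i=\tau_{x_i}g_k$ for $i\in I_k'$; this affine function is $\mathcal F_k$-measurable. Using (5) for $f$, (A3) for $W_{<k}$, and Lemma 5 with (2) for $W_{\ge k}$, we get for all values of the coefficients
$$\|\tau_xg-\lambda_i\|_{x_i,\varepsilon_k}\le C_1(1+d_i)\qquad(x\in B_i).\tag{8}$$

Let $R\ge1$, to be chosen in Step 4. Call $i$ *good* if $d_i\le R$, and *bad* otherwise. By (7), there are at most $C\varepsilon_k^{-n}/R$ bad indices of level $k$. Constants which depend on $R$ will be written $C_R$. With $R'=C_1(1+R)$, define on $\mathbb R\times\mathbb R^n$
$$\chi(z)=z_0\,\min\{1,(2-|z|/R')_+\},\qquad z=(z_0,z').$$
This function has compact support, is $3$-Lipschitz, and equals $z_0$ for $|z|\le R'$. Set
$$\varphi_i(\ell)=\chi\big(J_{x_i,\varepsilon_k}(\ell-\lambda_i)\big).$$
With $k$ running from $k_0$ to $N$, put
$$s_N=\sum_k\eta_k^2,\qquad F_N=\sum_k\eta_k\sum_{i\in I_k'}\xi_i\varphi_i,\qquad V_N=\sum_k\eta_k^2\sum_{i\in I_k'}\varphi_i^2.$$
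Note that $s_N\to\infty$. For fixed $\ell$, the terms of $F_N(\ell)$ are orthogonal, since $\varphi_i(\ell)$ is $\mathcal F_k$-measurable. Moreover $\int\varphi_i^2\,d\ell=C_R\varepsilon_k^\kappa=C_R\varepsilon_k^n$, because $\alpha=\alpha_n$. So (6) yields
$$\int_G(F_N\circ\Theta)^2\,d\mathbf m\le C_Rs_N,\qquad \int_GV_N\circ\Theta\,d\mathbf m\le C_Rs_N.\tag{9}$$

*Step 3. Removing the fluctuations.* Given $x$, call an index $i$ *near* if $x\in B_i$, and *far* otherwise. There are at most $C$ near indices at each level, and $\tau_xg$ depends only on the near coefficients. Put $g^i=g-\xi_iw_i$ and write $F_N\circ\Theta=X_N+Y_N+Z_N$, where
$$X_N=\sum_k\eta_k\sum_{i\text{ far}}\xi_i\varphi_i(\tau_xg),\qquad Y_N=\sum_k\eta_k\sum_{i\text{ near}}\xi_i\varphi_i(\tau_xg^i),$$
$$Z_N=\sum_k\eta_k\sum_{i\text{ near}}\xi_i\big[\varphi_i(\tau_xg)-\varphi_i(\tau_xg^i)\big].$$
The inner sums run over $i\in I_k'$.

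Fix $x$ and condition on the near coefficients of all levels. Then $\tau_xg$ is fixed, and $(X_N)$ is a martingale with predictable quadratic variation at most $V_N\circ\Theta$. Stop it before this variation exceeds $s_N^{3/2}$ and apply Chebyshev's inequality. For every $\delta>0$ this gives
$$\mathbf m\big(G\cap\{|X_N|\ge\delta s_N\}\big)\le\mathbf m\big(G\cap\{V_N\circ\Theta>s_N^{3/2}\}\big)+|K|\,\delta^{-2}s_N^{-1/2}.$$
By (9), the right-hand side tends to $0$.

To estimate $Y_N$, take distinct near indices $i,j$ of levels $k\le l$. Neither $\varphi_j(\tau_xg^j)$ nor $\lambda_i$ depends on $\xi_j$. Replacing $\xi_j$ by $0$ in $\varphi_i(\tau_xg^i)$ changes this quantity by at most
$$3\|\tau_xw_j\|_{x_i,\varepsilon_k}\le C2^{-\alpha(l-k)}.$$
After this replacement, $\xi_j$ is independent of the other factors in the product below. Therefore
$$\big|\mathbb E\big[\xi_i\varphi_i(\tau_xg^i)\,\xi_j\varphi_j(\tau_xg^j)\big]\big|\le C_R2^{-\alpha(l-k)}.$$
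Together with the diagonal terms, this gives
$$\mathbb EY_N^2\le C_R\sum_{k\le l}\eta_k\eta_l2^{-\alpha(l-k)}\le C_Rs_N.$$

Thus $F_N\circ\Theta/s_N$, $X_N/s_N$ and $Y_N/s_N$ tend to $0$ in measure on $G$, and so does $Z_N/s_N$. The Lipschitz bound on $\chi$ and (A2) give $|Z_N|\le Cs_N$. Hence
$$\frac1{s_N}\int_GZ_N\,d\mathbf m\longrightarrow0.\tag{10}$$

*Step 4. The drift.* For $i\in I_k'$ put
$$a_i=\eta_k^{-1}\varepsilon_k^{-1-\alpha}w_i,\qquad \beta_i(x)=a_i(x)+\langle\nabla a_i(x),x_i-x\rangle,\qquad h_k=\sum_{i\in I_k'}\xi_i^2\beta_i.$$
These functions are bounded by $C$. If $i$ is good and near, then (8) applies to both $g$ and $g^i$, so the $i$-th term of $Z_N$ is exactly $\eta_k^2\xi_i^2\beta_i(x)$. If $i$ is bad, that term is bounded by $C\eta_k^2$. The bad balls of level $k$ have total volume at most $C/R$. It follows that
$$\int_GZ_N\,d\mathbf m\ge\sum_k\eta_k^2\Big(\int_Gh_k\,d\mathbf m-\frac CR\Big),\tag{11}$$
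with $C$ independent of $R$.

Integration by parts gives
$$\int\beta_i\,dx=(n+1)\int a_i\,dx.$$
Also $0\le a_i\le A$ and $\sum_ia_i^2\ge1/A$ on $K$ by (A2), so that $\sum_ia_i\ge A^{-2}$ on $K$.

Let $u\ge0$ be a continuous function with compact support in $(\operatorname{int}K)\times\Omega$, depending on finitely many coefficients, and put $\bar u=\mathbb Eu$. For large $k$, the coefficients of level $k$ are independent of $u$. Since $\mathbb E\xi_i^2=1/6$ and $\bar u$ is uniformly continuous,
$$\int uh_k\,d\mathbf m=\frac16\sum_i\int\bar u\beta_i\,dx=\frac{n+1}6\int\bar u\sum_ia_i\,dx+o(1)\ge c_0\int u\,d\mathbf m+o(1),$$
where $c_0=(n+1)/(6A^2)$. Such functions $u$ approximate $1_G$ in $L^1(\mathbf m)$, and the $h_k$ are uniformly bounded. Hence
$$\liminf_{k\to\infty}\int_Gh_k\,d\mathbf m\ge c_0\,\mathbf m(G)>0.$$
If $R$ is chosen with $C/R<c_0\mathbf m(G)$, then (11) contradicts (10). $\square$

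### 3.3 Below the critical exponent

**Theorem 9 (interior points)** *Let $\alpha<\alpha_n$ and let $E\subset U$ be a compact set of dimension greater than $\kappa=1+(n+1)\alpha$. Then almost surely $T(g,E)$ has nonempty interior.*

**Proof.** By Frostman's lemma [13, Theorem 8.8], there are $s>\kappa$ and a nonzero finite measure $\gamma$ on $E$ with $\gamma(B(x,r))\le Cr^s$. Put
$$\rho_k(\ell)=\int\pi_{k,x}(\ell-\tau_xg_k)\,d\gamma(x),\qquad b_k=\eta_k^{-n-1}\varepsilon_k^{s-\kappa}.\tag{12}$$
The sequence $b_k$ decays exponentially. The density $\pi_{k,x}$ is the convolution of $\pi_{k+1,x}$ with the law of $\tau_xW_k$. So for each $\ell$, the sequence $\rho_k(\ell)$ is a nonnegative martingale for $(\mathcal F_k)$.

Split the integral defining $\rho_{k+1}(\ell)$ along the half-open dyadic cubes $Q$ of side $\varepsilon_k$, so that $\rho_{k+1}(\ell)=\sum_QX_Q$. By (4),
$$0\le X_Q\le Cb_k,\qquad\text{and hence}\qquad\sum_Q\mathbb E[X_Q^2\mid\mathcal F_k]\le Cb_k\rho_k(\ell).$$
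By (A1), the cubes can be divided into $C$ classes, in each of which the $X_Q$ are independent given $\mathcal F_k$. We deduce that
$$\operatorname{Var}(\rho_{k+1}(\ell)\mid\mathcal F_k)\le Cb_k\rho_k(\ell).\tag{13}$$
Bernstein's inequality, applied in each class, also gives
$$\mathbb P\big(|\rho_{k+1}(\ell)-\rho_k(\ell)|>t\mid\mathcal F_k\big)\le C\exp\Big(-\frac{ct^2}{b_k(\rho_k(\ell)+t)}\Big).$$
For $t=b_k^{1/4}(1+\rho_k(\ell))$ and large $k$, this probability is at most $C\exp(-cb_k^{-1/2})$.

All the $\rho_k$ are supported in one bounded set, and $\rho_{k+1}-\rho_k$ is $C2^{Ck}$-Lipschitz. So $\|\rho_{k+1}-\rho_k\|_\infty$ is determined, up to an error $b_k^{1/4}$, on a deterministic net with at most $C2^{C'k}$ points. By a union bound and the Borel–Cantelli lemma, almost surely
$$\|\rho_{k+1}-\rho_k\|_\infty\le2b_k^{1/4}(1+\|\rho_k\|_\infty)\quad\text{for all large }k.$$
Since $\sum b_k^{1/4}<\infty$, the $\rho_k$ converge uniformly to a continuous function $\rho$.

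On the other hand, $\tau_xg_k\to\tau_xg$ uniformly, and the supports of $\pi_{k,x}$ shrink uniformly to $\{0\}$. Thus $\rho\,d\ell$ is the image of $\gamma$ under $x\mapsto\tau_xg$. This measure is carried by the compact set $T(g,E)$, which therefore contains the nonempty open set $\{\rho>0\}$. $\square$

For the Morse–Sard problem we need this open set to contain a horizontal hyperplane.

**Proposition 10 (intervals of critical values)** *Let $\alpha<\alpha_n$, let $f$ be differentiable with $\alpha$-Hölder gradient, and let $K\subset U$ be a closed ball. Denote by $H_k$ the event that $g_k$ has a critical point in $K$. Almost surely, if $H_{j^2}$ occurs for a set of integers $j$ of positive upper density, then the critical values of $g$ on $K$ contain an open interval.*

**Proof.** We use (12) with $\gamma$ the Lebesgue measure on $K$ and $s=n$. It suffices to find a constant function $\ell$ with $\rho(\ell)>0$. Write $\rho_\infty=\rho$. Summing (13), and using Fatou's lemma when $l=\infty$, we obtain
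$$\mathbb E\big[(\rho_l(\ell)-\rho_k(\ell))^2\mid\mathcal F_k\big]\le Cb_k\rho_k(\ell)\qquad(k\le l\le\infty).\tag{14}$$
This remains valid when $\ell$ is $\mathcal F_k$-measurable.

On $H_k$, let $\ell_k$ be the constant function equal to the least critical value of $g_k$ on $K$. It is $\mathcal F_k$-measurable, and $\ell_k=\tau_yg_k$ for some $y\in K$. For $|x-y|\le\varepsilon_k$ we have
$$\|\tau_xg_k-\ell_k\|_{x,\varepsilon_k}\le C(|x-y|/\varepsilon_k)^\alpha.$$
Hence the lower bound in (4) applies for $|x-y|\le c\eta_k^{1/\alpha}\varepsilon_k$. For large $k$ this yields
$$\rho_k(\ell_k)\ge c\,\theta_kb_k\ \text{ on }H_k,\qquad\text{where }\theta_k=\eta_k^{n/\alpha}.\tag{15}$$

Take $k=j^2$ and $l=(j+1)^2$, and consider the event
$$\Gamma_j=H_k\cap\{\rho_l(\ell_k)\ge\rho_k(\ell_k)/2\}\in\mathcal F_l.$$
By (14), (15) and the Paley–Zygmund inequality, $\mathbb P(\Gamma_j\mid\mathcal F_k)\ge c\theta_k$ on $H_k$. The sum of the numbers $\theta_{j^2}$ over any set of positive upper density is infinite. By Lévy's conditional Borel–Cantelli lemma, infinitely many $\Gamma_j$ occur almost surely on the event in the statement.

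Finally, apply (14) from level $l$ to $\infty$. Chebyshev's inequality gives
$$\mathbb P\big(\Gamma_j\cap\{\rho(\ell_k)=0\}\big)\le\frac{Cb_l}{\theta_kb_k}.$$
Since $l-k=2j+1$, these probabilities are summable in $j$. So almost surely $\rho(\ell_{j^2})>0$ for all but finitely many of the $j$ for which $\Gamma_j$ occurs. $\square$

### 3.4 The Morse–Sard theorem for almost every map

A point is critical for a map into $\mathbb R^m$ if the differential at that point has rank less than $m$.

**Theorem 11 (Morse–Sard dichotomy)** *Let $M$ be a nonempty compact smooth manifold without boundary, of dimension $n$. Let $1\le m<n$, $0<\alpha<1$ and $\alpha_*=\frac{n-m}{n-m+2}$.*

(i) *If $\alpha\ge\alpha_*$, the critical values of almost every $f\in C^{1,\alpha}(M,\mathbb R^m)$ form a null set.*

(ii) *If $\alpha<\alpha_*$, the critical values of almost every $f\in C^{1,\alpha}(M,\mathbb R^m)$ form a set of positive measure. For $m=1$, they contain an open interval.*

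**Proof.** The compact set of critical values depends upper semicontinuously on $f$, so the properties in question define Borel sets.

Embed $M$ in some $\mathbb R^d$. Let $W^1,\dots,W^m$ be independent copies of (3). Let $P:\mathbb R^d\to\mathbb R^m$ be an independent linear map whose entries are independent and uniform on $[-1,1]$. By Lemma 4, the law of the restriction of $(W^1,\dots,W^m)+P$ to $M$ has compact support in $C^{1,\alpha}(M,\mathbb R^m)$. Fix $f$ and put
$$g=(g^1,\dots,g^m)=f+(W^1,\dots,W^m)+P.$$
We must show that the stated properties hold almost surely for $g$.

Let $g'=(g^1,\dots,g^{m-1})$, and let $O$ be the open set on which $dg'$ has rank $m-1$. For $y\in\mathbb R^{m-1}$ put $N_y=O\cap\{g'=y\}$. (For $m=1$ there is the single fiber $M$.) By the implicit function theorem, $N_y$ is a $C^{1,\alpha}$ submanifold of $\mathbb R^d$ of dimension $q=n-m+1\ge2$. Observe that $\alpha_*=\alpha_q$. A point of $N_y$ is critical for $g$ if and only if it is critical for $g^m|_{N_y}$.

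Given $g'$ and $y$, cover $N_y$ by countably many graphs $\Phi(U)$ over balls of coordinate $q$-planes, with $\Phi$ as in Lemma 4. In such a chart,
$$g^m\circ\Phi=\tilde f+W^m\circ\Phi+\langle p,\cdot\rangle.\tag{16}$$
Here $p$ consists of $q$ entries of the last row of $P$, and the $C^{1,\alpha}$ function $\tilde f$ absorbs the other entries. The series $W^m\circ\Phi$ is admissible, and $W^m$ and $p$ are independent of $g'$ and of these other entries.

(i) *Points of rank $m-1$.* By Theorem 7(i) or Theorem 8, used in dimension $q$, the set $T(\tilde f+W^m\circ\Phi,U)$ is almost surely null. By Fubini's theorem, for almost every $p$ the critical values of (16) form a null set. Hence, for each $y$, the critical values of $g^m|_{N_y}$ are almost surely null.

The set of pairs formed by the random parameters and a value of $g$ at a critical point in $O$ is $\sigma$-compact. A second application of Fubini's theorem shows that the critical points in $O$ almost surely have null image. Permuting the components covers all points of rank $m-1$.

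*Points of rank at most $m-2$.* Divide a compact cube of a smooth chart of $M$ into $C\varepsilon^{-n}$ cubes of side $\varepsilon$. Suppose that the cube with center $x_0$ contains a point of rank at most $m-2$. At that point, two rows of $Dg$ are linear combinations of the other $m-2$, with coefficients bounded by $1$; to see this, choose among the rows a basis of the row space of maximal volume. So two rows of $Dg(x_0)$ lie within $C\varepsilon^\alpha$ of the span of the others.

The rows of $Dg(x_0)$ are independent and bounded, and thanks to $P$ they have bounded densities. This event therefore has probability at most $C\varepsilon^{2\alpha(n-m+2)}$. The image of a small cube has measure at most $C\varepsilon^m$. The expected measure of the image of the points under consideration is thus at most
$$C\varepsilon^{m-n+2\alpha(n-m+2)}\le C\varepsilon^{n-m},$$
which tends to $0$. This proves (i).

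(ii) Fix a countable base of open sets of $M$. Call $y$ *stable* if some member $B$ of this base satisfies $\overline B\subset O$ and
$$\min_{N_y\cap\overline B}g^m<\min_{N_y\cap\partial B}g^m,\tag{17}$$
with the convention $\min\emptyset=+\infty$. This is a Borel condition on $y$ and the random parameters.

Fix $y$, and condition on $g'$ and $P$. Choose countably many closed balls in the charts above whose interiors cover $N_y$. If (17) holds, it also holds for large $k$ when $W^m$ is replaced by $W^m_{<k}$. The resulting function on $N_y$ then has a local minimum in the compact set $N_y\cap\overline B$. Finitely many of the chosen balls cover this set, so one of them satisfies the density assumption of Proposition 10.

By that proposition and Fubini's theorem, the following holds almost surely: for almost every stable $y$, the critical values of $g^m|_{N_y}$ contain an interval. It remains to show that the stable points almost surely contain a nonempty open set.

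The minimum of $g^m$ on $M$ is a concave function of the last row of $P$, and every minimizer is a supergradient of this function. A concave function is differentiable almost everywhere, so the minimizer $x^*$ is almost surely unique. It is independent of $g'$, and at any fixed point $dg'$ has a density. Hence $x^*\in O$ almost surely.

Choose $B\ni x^*$ in the base with $\overline B\subset O$. The set
$$V=\Big\{x\in B:\ g^m(x)<\min_{\partial B}g^m\Big\}$$
is open and contains $x^*$. Since $g'$ is a submersion on $O$, the set $g'(V)$ is open and nonempty. All its points are stable. $\square$

### 3.5 Classification

We first record a consequence in which no randomness appears.

**Corollary 12 (null sets of contact)** *Let $U\subset\mathbb R^n$ be nonempty and open, $n\ge2$ and $0<\alpha<1$. The following statements are equivalent:*

(i) $\alpha\ge\frac{n-1}{n+1}$;

(ii) *$T(f,E)$ is null whenever $f$ is $LC^{1,\alpha}$ on $U$ and $E\subset U$ is null;*

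(iii) *$T(f,E)$ has empty interior whenever $f$ is $C^{1,\alpha}$ on $U$ and $E\subset U$ is compact and null.*

**Proof.** (i) $\Rightarrow$ (ii). Cover $U$ by countably many balls on which $f$ is Lipschitz and (1) holds, and apply Theorem 7(i) or (ii).

(ii) $\Rightarrow$ (iii). Every $C^{1,\alpha}$ function is $LC^{1,\alpha}$.

(iii) $\Rightarrow$ (i). If $\alpha<\alpha_n$, then $\kappa<n$. So a ball of $U$ contains a compact null set of dimension greater than $\kappa$. Theorem 9 with $f=0$ contradicts (iii). $\square$

**Remark 13 (open question)** We do not know whether $T(f,U)$ is null for *every* $LC^{1,\alpha_n}$ function $f$, even when $f$ is $C^{1,1/3}$ on the plane. By Theorem 7(ii), a counterexample would need a set of contact points of positive measure. By Theorem 8, it would almost surely be destroyed by arbitrarily small admissible perturbations. Theorem 11 and Corollary 12 do not depend on the answer.

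The table summarizes the scalar case, for $n\ge2$ and $0<\alpha<1$. In it, $f$ is an arbitrary $LC^{1,\alpha}$ function on a nonempty open set $U\subset\mathbb R^n$, $W$ is the standard series, and $M$ is as in Theorem 11.

| | $\alpha<\frac{n-1}{n+1}$ | $\alpha=\frac{n-1}{n+1}$ | $\alpha>\frac{n-1}{n+1}$ |
|---|---|---|---|
| $T(f,E)$ with $E$ null | may have interior | null | null |
| $T(f+W,U)$, almost surely | has interior | null, of dimension $n+1$ | of dimension $\frac{2n}{1+\alpha}$ |
| Critical values of almost every function in $C^{1,\alpha}(M)$ | contain an interval | null | null |
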